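# A sharp criterion for the uniform consistency of kernel density estimators for circular data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel density estimators for circular data whose kernel may change shape with the sample size $n$. When the variation of the kernel is at most a power of $n$ times its supremum norm, we give an explicit necessary and sufficient condition for uniform consistency, weak or strong, at all continuous densities. Necessity holds for all bounded measurable kernels. For even unimodal approximate identities of height $o(n)$, we also find the almost sure first-order behaviour of the uniform error when it does not tend to zero. For the Parzen–Rosenblatt type estimator with bandwidth $h\to0$ and an integrable kernel of bounded variation, the criterion is $nh/\log n\to\infty$, which proves a conjecture of Tenreiro and its converse. Nonintegrable kernels can pass this threshold: for $K(u)=1/(1+|u|)$ the criterion is $nh\log\log n\to\infty$.

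KEYWORDS: circular data; density estimation; delta sequence; Parzen–Rosenblatt type estimator; uniform consistency.

AMS 2020 SUBJECT CLASSIFICATIONS: 62H11, 62G07, 60F15

## 1 Introduction

Let $X_1,X_2,\ldots\in[0,2\pi[$ be independent angles with a common unknown density $f$. The usual kernel estimators of $f$ have the form

$$\hat f_n(\theta)=\frac1n\sum_{i=1}^n k_n(\theta-X_i),\tag{1}$$

where $k_n$ is a bounded Borel function with period $2\pi$. Taking $k_n(u)$ proportional to $L((1-\cos u)/g^2)$ gives the standard estimator studied by Hall, Watson, and Cabrera (1987) and Bai, Rao, and Zhao (1988). The Parzen–Rosenblatt (PR) type estimator of Tenreiro (2022) corresponds to

$$k_n(u)=\frac{K(u/h)}{hM_n},\quad u\in[-\pi,\pi[,\qquad M_n=\int_{-\pi/h}^{\pi/h}K(y)dy,\tag{2}$$

where $K$ is a bounded function on $\mathbb R$ and $h=h_n\to0$. We call $\hat f_n$ weakly, strongly or completely uniformly consistent at $f$ if $\sup_\theta|\hat f_n(\theta)-f(\theta)|$ tends to zero in probability, almost surely or completely. Complete convergence, the strongest of the three, means that the probabilities of exceeding any fixed $\epsilon>0$ are summable. Continuity always refers to the periodic extension.

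For an integrable $K$ of bounded variation with positive integral, Tenreiro (2024, Theorem 3) proves strong uniform consistency of the PR-type estimator at every continuous $f$ when $\sum_n\exp(-\gamma nh^2)<\infty$ for all $\gamma>0$. He conjectures that, for suitable kernels, it suffices that

$$nh/\log n\to\infty.\tag{3}$$

This is the classical threshold for linear data (Bertrand-Retali, 1978; Devroye and Wagner, 1980), and it is sufficient for the standard circular estimator (Bai et al., 1988). Later work gives rates and uniformity in the bandwidth for kernels of Vapnik–Chervonenkis type (Giné and Guillou, 2002; Einmahl and Mason, 2005), and rates for Riemann integrable kernels on manifolds (Wu and Wu, 2020). The conjecture by itself is within reach of these empirical process methods. All these results concern rescalings of a fixed integrable kernel. For more general delta sequences, Walter and Blum (1979) characterize asymptotic unbiasedness, and Nolan and Marron (1989) give sufficient conditions for uniform consistency.

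Our goal is to decide which sequences $k_n$ make (1) uniformly consistent, with no assumption on their sign or scaling. Write $\psi(y)=e^y-1-y$. We show that, apart from asymptotic unbiasedness, what is required is

$$\sup_u|k_n(u)|=o(n)\quad\text{and}\quad\frac n{\log n}\int_0^{2\pi}\psi\Big(\gamma\,\frac{\log n}{n}\,|k_n(u)|\Big)du\to0,\ \text{ for all }\gamma>0.\tag{4}$$

Necessity needs no regularity of $k_n$. Sufficiency needs a polynomial bound on the variation of $k_n$, and no faster growth can be allowed in that bound. For integrable $K$, condition (4) reduces to (3). However, the truncation in (2) also makes sense for nonintegrable $K$, and then (4) can hold even though $nh\to0$.

Section 2 determines the order of the uniform deviation of (1) from its mean. Section 3 derives the consistency criterion. Section 4 finds the uniform error, with its exact constant, for unimodal kernels. Section 5 applies these results to the PR-type estimator, and Section 6 concludes.

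## 2 Uniform deviation

Functions on the circle are bounded and measurable, and integrals without limits are over one period. We write $\|k\|_p$ for the Lebesgue norms, $\|k\|_\infty=\sup_u|k(u)|$, $V(k)$ for the variation over a period, $|I|$ for the measure of a set, and $\ell=\log n$, with $n\ge3$. Put

$$S_n(\theta;k)=\sum_{i=1}^n\big(k(\theta-X_i)-(k*f)(\theta)\big),\qquad D_n(k)=\frac1n\sup_\theta|S_n(\theta;k)|.$$

Suprema of jointly Borel functions are universally measurable, and we work with completed measures. The asymptotic statements of this section also hold along subsequences, with the same proofs.

If $f\le m$, the inequalities $\log x\le x-1$ and $\psi(y)\le\psi(|y|)$ give

$$\mathrm E\exp\big(\pm S_n(\theta;k)\big)\le\exp\Big(nm\int\psi(|k|)\Big).\tag{5}$$

This leads to the Orlicz norm

$$\rho_n(k;m)=\inf_{\lambda>0}\frac1\lambda\Big(\frac\ell n+m\int\psi(\lambda|k|)\Big),\qquad\rho_n(k)=\rho_n(k;1).\tag{6}$$

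Functionals of this kind describe the moments of a single sum of independent variables (Latała, 1997). Note that $\rho_n(k;m)$ lies between $\min(1,m)\rho_n(k)$ and $\max(1,m)\rho_n(k)$. The next lemma collects standard facts, with $H(y)=(1+y)\log(1+y)-y$.

**Lemma 1.** *The functional $\rho_n$ is subadditive, and*

$$\|k\|_2\sqrt{2\ell/n}\le\rho_n(k)\le2\|k\|_2\sqrt{\ell/n}+\|k\|_\infty\ell/n.\tag{7}$$

*If $k$ is not zero almost everywhere, the infimum $\rho=\rho_n(k;m)$ is attained at a unique $\lambda$, and $G=\lambda|k|$ satisfies*

$$nm\int H(e^G-1)=\ell,\qquad m\int|k|(e^G-1)=\rho,\tag{8}$$

$$nm\int\psi(G)\le\ell,\qquad\ell\le n\lambda\rho\le2\ell.\tag{9}$$

Proof: Subadditivity follows from the convexity of $\psi$, on adding the reciprocals of the two values of $\lambda$. The lower bound in (7) follows from $\psi(y)\ge y^2/2$ for $y\geq0$. For the upper bound use $\psi(y)\le y^2$ on $[0,1]$ and take $1/\lambda=\max(\|k\|_\infty,\|k\|_2\sqrt{n/\ell})$.

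The function minimized in (6) has derivative $\lambda^{-2}\big(m\int H(e^{\lambda|k|}-1)-\ell/n\big)$, and the integral increases strictly from $0$ to $\infty$. This gives the unique minimizer and the first identity in (8). The second follows from $H(e^y-1)+\psi(y)=y(e^y-1)$. Finally, $\psi(y)\le H(e^y-1)$ for $y\ge0$, which gives (9). ■

The upper bound comes from the usual discretization.

**Lemma 2.** *Let $f\le m$, let $1\le N\le n^a$ be an integer, and put $\omega(u)=\sup_{0\le t\le2\pi/N}|k(u+t)-k(u)|$. With probability at least $1-4n^{-2}$,*

$$D_n(k)\le C\big(\rho_n(k)+\rho_n(\omega)+\|\omega\|_1\big),$$

*where $C$ depends only on $a$ and $m$.*

Proof: With $\theta_j=2\pi j/N$, $0\le j<N$, we have

$$nD_n(k)\le\max_j|S_n(\theta_j;k)|+\max_j|S_n(\theta_j;\omega)|+2nm\|\omega\|_1.$$

For $g=k$ or $g=\omega$, (5) and (9) give $P\big(|S_n(\theta_j;g)|>tn\rho_n(g;m)\big)\le2n^{1-t}$. Take $t=a+3$ and sum over $j$. ■

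The lower bound is the main step. Since the kernel is arbitrary, we cannot rely on translates with disjoint supports. Instead we tilt the density by a randomly rotated function of the kernel, and show that the resulting sample cannot be distinguished from the original one. The truncated second moment of an averaged likelihood ratio is a device from minimax testing (see Ingster and Suslina, 2003).

**Lemma 3.** *Let $m=\|f\|_\infty<\infty$ and $0<\beta<\alpha\le1$. For $k=k_n$, suppose that $\rho=\rho_n(k^+;m)>0$, let $\lambda$ be the corresponding minimizer, and put $G=\lambda k^+$ and $\varphi=k(e^G-1)$. Let $I=I_n$ be Borel subsets of the circle, and assume that*

$$\|k\|_\infty=o(n\rho),\qquad\|k\|_2^2=o(n\rho^2),\qquad(1+\|k\|_1/\rho)^2=O(n^{1-\alpha}|I|).\tag{10}$$

*Then, for each $\epsilon>0$, with probability tending to one there is $\theta\in I$ such that*

$$n^{-1}S_n(\theta;k)\ge\beta(\varphi*f)(\theta)-\epsilon\rho.\tag{11}$$

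Proof: Put $v=\beta(e^G-1)$, $v_\theta=v(\theta-\cdot)$, $z_\theta=\int v_\theta f$ and $B=1+\|k\|_1/\rho$. All estimates below are uniform in $\theta$. By (9) and (10),

$$z_\theta\le m\|v\|_1\le m\lambda\|k\|_1+\ell/n=O(B\ell/n),\qquad n\|v\|_1^2=O(\ell^2n^{-\alpha}|I|).\tag{12}$$

By (8) and (10),

$$m\int k^2e^G\le m\|k\|_2^2+\|k\|_\infty\rho=o(n\rho^2).\tag{13}$$

Let $Q_\theta$ be the law of $n$ independent observations with density $f(1+v_\theta)/(1+z_\theta)$, and let $L_\theta$ be its likelihood ratio with respect to the law of $(X_1,\ldots,X_n)$. Under $Q_\theta$, the mean of $\log L_\theta$ is at most

$$n\int H(v_\theta)f+n\big(z_\theta-\log(1+z_\theta)\big)\le nm\int H(v)+nz_\theta^2/2\le\beta\ell+o(1),$$

by the convexity of $H$, (8) and (12). Since $\log(1+v)\le G\le\lambda|k|$, its variance is at most $n\lambda^2m\int k^2e^G$, which is $o(\ell^2)$ by (9) and (13).

Under $Q_\theta$, the variance of $\hat f_n(\theta)$ is $o(\rho^2)$ by (13), and its mean is

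$$\frac{(k*f)(\theta)+\beta(\varphi*f)(\theta)}{1+z_\theta}.$$

This differs from the numerator by at most $z_\theta(m\|k\|_1+\rho)=O(\rho B^2\ell/n)=o(\rho)$.

Fix $b\in\,]\beta,\alpha[$, and let $A_\theta$ be the event that (11) holds and $L_\theta\le n^b$. Chebyshev's inequality gives $Q_\theta(A_\theta)\to1$. Hence, under the original law,

$$W=\frac1{|I|}\int_IL_\theta\mathbb 1_{A_\theta}\,d\theta$$

satisfies $\mathrm EW\to1$. With $y=\int v_\theta v_{\theta'}f$, we have

$$\mathrm E(L_\theta L_{\theta'})=\Big(\frac{1+z_\theta+z_{\theta'}+y}{(1+z_\theta)(1+z_{\theta'})}\Big)^n\le e^{ny}.$$

Thus, as soon as $n^b\ge2$,

$$\mathrm E\big(L_\theta\mathbb 1_{A_\theta}L_{\theta'}\mathbb 1_{A_{\theta'}}\big)\le\min(e^{ny},n^b)\le1+n^{b+1}y,$$

as is seen by treating $ny\le1$ and $ny>1$ separately. Since $\int y\,d\theta'\le m\|v\|_1^2$, (12) gives $\mathrm EW^2\le1+O(\ell^2n^{b-\alpha})$. Therefore $P(W>0)\ge(\mathrm EW)^2/\mathrm EW^2\to1$. ■

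**Theorem 1.** *Let $f$ be bounded, and put $\Delta_n=\rho_n(k_n)+\|k_n\|_\infty/n$.*

*a) If $V(k_n)\le n^a\|k_n\|_\infty$, then $P(D_n(k_n)>C\Delta_n)\le4n^{-2}$, where $C$ depends only on $a$ and $\|f\|_\infty$.*

*b) For arbitrary bounded Borel kernels such that $\|k_n\|_1=O(n^{1/2-\gamma}\Delta_n)$ for some $\gamma>0$,*

$$\lim_{c\downarrow0}\limsup_{n\to\infty}P\big(D_n(k_n)<c\Delta_n\big)=0.$$

Proof: Write $k=k_n$ and $m=\|f\|_\infty$. We may assume that $\Delta_n>0$.

a) We may take $a$ to be a positive integer. Apply Lemma 2 with $N=n^{a+2}$. Then $\omega\le2\|k\|_\infty$ and $\|\omega\|_1\le2\pi V(k)/N\le2\pi n^{-2}\|k\|_\infty$. For $\lambda=\ell/(2\|k\|_\infty)$, convexity gives $\psi(\lambda\omega)\le n\omega/(2\|k\|_\infty)$, so that $\int\psi(\lambda\omega)\le\pi/n$. Hence $\rho_n(\omega)\le2(1+\pi)\|k\|_\infty/n$, and the claim follows.

b) It suffices to find, within any subsequence, a further subsequence and a constant $c>0$ for which the probability tends to zero. There are therefore two cases.

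Suppose first that $\|k\|_\infty\ge\eta n\Delta_n$ for some $\eta>0$. Choose $u_0$ with $|k(u_0)|\ge\|k\|_\infty/2$, and consider $n^{-1}S_n(\theta;k)$ at $\theta=X_1+u_0$. The first observation contributes $k(u_0)/n+o(\Delta_n)$, by (7) and $|k*f|\le\sqrt m\|k\|_2$. Given $X_1$, the contribution of the others is centred, with variance at most $m\|k\|_2^2/n\le m\Delta_n^2/(2\ell)$. Thus $c=\eta/4$ works.

Suppose next that $\|k\|_\infty=o(n\Delta_n)$. Replacing $k$ by $-k$ if necessary, subadditivity allows us to assume that $\rho_n(k^+)\ge\rho_n(k)/2$. Then $\rho=\rho_n(k^+;m)$ has the same order as $\Delta_n$. In the notation of Lemma 3, (8) gives $0\le\varphi*f\le\rho$ and $\int\varphi*f=\rho/m$. Hence the set

$$I=\{\theta:(\varphi*f)(\theta)\ge\rho/(4\pi m)\}$$

has measure at least $1/(2m)$. We may assume that $\gamma\le1/2$. Then (10) holds with $\alpha=2\gamma$, its second condition coming from (7). Lemma 3 with $\beta=\gamma$ yields $P\big(D_n(k)\ge\gamma\rho/(8\pi m)\big)\to1$. ■

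When both parts apply, $\Delta_n$ is the exact order of $D_n(k_n)$ in probability. Part b) fails for $\gamma=0$: a fixed smooth nonzero kernel has $D_n=O_p(n^{-1/2})$, while $\Delta_n$ is of order $\sqrt{\ell/n}$.

## 3 Global consistency

The classical condition for $k_n*g\to g$ uniformly, for every continuous $g$, is

$$\sup_n\|k_n\|_1<\infty\quad\text{and}\quad\int k_n(u)e^{iju}du\to1,\ \text{ for all }j\in\mathbb Z.\tag{14}$$

It is necessary by the Banach–Steinhaus theorem, and sufficient because trigonometric polynomials are dense (see Butzer and Nessel, 1971). Our only regularity condition is that, for some $a>0$,

$$V(k_n)\le n^a\|k_n\|_\infty,\ \text{ for all large }n.\tag{15}$$

It holds for unimodal kernels, for trigonometric polynomials of degree $n^{O(1)}$, and for the standard and PR-type estimators when $L$ or $K$ has bounded variation and the bandwidth tends to zero.

**Theorem 2.** *Let $k_n$ be bounded Borel functions on the circle.*

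*a) If $\hat f_n$ is weakly uniformly consistent at every continuous density, then (4) and (14) hold. If $\sup_n\|k_n\|_1<\infty$, weak uniform consistency at a single bounded density already implies (4).*

*b) If (4), (14) and (15) hold, then $\hat f_n$ is completely uniformly consistent at every continuous density.*

*Thus, under (15), weak, strong and complete uniform consistency at all continuous densities are each equivalent to (4) and (14) together.*

Proof: We first check that (4) is equivalent to $\Delta_n\to0$. Under (4), the choice $\lambda=\gamma\ell/n$ gives $\rho_n(k_n)\le(1+o(1))/\gamma$ for each $\gamma>0$. Conversely, if $\gamma\rho_n(k_n)\le1$, convexity and (9) give $\int\psi(\gamma\ell|k_n|/n)\le\gamma\rho_n(k_n)\ell/n$. Part b) now follows from Theorem 1 a), since (14) makes the bias vanish uniformly.

For a), suppose that $\hat f_n$ is weakly uniformly consistent at a bounded density $f$. Let $b_n=\|k_n*f-f\|_\infty$, and choose a point where the absolute bias is at least $b_n/2$. By (7), the variance of $\hat f_n$ at that point is $O(\Delta_n^2/\ell)$. Consistency and Chebyshev's inequality therefore give

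$$b_n\le o(1)+O(\Delta_n/\sqrt\ell).\tag{16}$$

Under either hypothesis of a), we claim that

$$\|k_n\|_1=O(1+\Delta_n).\tag{17}$$

Only the first hypothesis needs an argument. By (16), the functionals $g\mapsto(k_n*g)(0)/(1+\Delta_n)$ are bounded in $n$ at each continuous density, and hence, by linearity, at each continuous function. Their norms are $\|k_n\|_1/(1+\Delta_n)$, so the Banach–Steinhaus theorem gives (17).

If $\Delta_n$ stayed away from zero along a subsequence, then along it

$$D_n(k_n)\le\|\hat f_n-f\|_\infty+b_n=o_p(\Delta_n).$$

By (17), this would contradict Theorem 1 b). Hence $\Delta_n\to0$, which is (4). Then (16) gives $b_n\to0$, and when this holds for all continuous densities we obtain (14). ■

The growth allowed in (15) is the largest for which this criterion is valid.

**Proposition 1.** *For every sequence $a_n\to\infty$ there are nonnegative kernels satisfying (4), (14) and $V(k_n)\le n^{a_n}\|k_n\|_\infty$ for large $n$, such that $P(\inf_\theta\hat f_n(\theta)=0)\to1$ when $f$ is uniform.*

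Proof: Put $r=\lceil\ell\min(\sqrt{a_n},\ell)\rceil$, $h=r/n$ and $N=8^r$. Divide $[0,h[$ into $N$ equal half-open cells. Retain each cell independently with probability $1/2$, and let $A$ be the union of the retained cells.

With probability tending to one, the arc $[-h,h]$ contains at most $r$ observations. Fix such a sample. There is a set $J$ of at most $r$ integers such that, for $\theta=th/N$ with $t\in\{0,\ldots,N-1\}$, the cells containing a point $\theta-X_i$ have indices in $t+J$. A greedy choice gives at least $N/r^2$ values of $t$ for which the sets $t+J$ are disjoint. For each of them, independently, all the points $\theta-X_i$ avoid $A$ with probability at least $2^{-r}$. The probability that this happens for none of them is at most $\exp(-4^r/r^2)$.

Since also $P(|A|\ge h/4)\to1$, Fubini's theorem gives deterministic sets $A_n$ with $|A_n|\ge h/4$ such that, for $k_n=\mathbb 1_{A_n}/|A_n|$, the estimator vanishes somewhere with probability tending to one. These kernels satisfy (14), and $V(k_n)\le2N\|k_n\|_\infty\le n^{a_n}\|k_n\|_\infty$ for large $n$. Finally, $\|k_n\|_2^2=\|k_n\|_\infty=o(n/\ell)$, so (7) gives $\Delta_n\to0$. ■

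## 4 Exact uniform error

For unimodal kernels, (6) gives the constant as well as the order of the error. No relation between the kernels for different sample sizes is needed. The use of geometric blocks and disjoint arcs follows the pattern of Erdős–Rényi laws for empirical increments (see Deheuvels and Mason, 1992). The additional point is that all the kernels in a block ending at $N$ can be approximated by only $N^{o(1)}$ step functions.

**Theorem 3.** *Let $k_n$ be probability densities on the circle that are even, nonincreasing on $[0,\pi]$, and satisfy (14) and $k_n(0)=o(n)$. For every continuous density $f$,*

$$\|\hat f_n-f\|_\infty=(1+o(1))\,\rho_n(k_n;\|f\|_\infty)+o(1)\quad a.s.$$

Proof: Write $k=k_n$, $m=\|f\|_\infty$ and $\rho=\rho_n(k;m)$. By (14), we may replace the error by $D_n(k)$. Fix $\eta>0$. Along the indices with $\rho<\eta$, Theorem 1 a) gives $\limsup D_n(k)\le C\eta$ a.s., with $C$ independent of $\eta$. It is therefore enough to prove that $D_n(k)/\rho\to1$ a.s. along the indices with $\rho\ge\eta$. We restrict attention to these indices, and from now on constants $C$ depend only on $\eta$ and $m$.

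Let $\lambda$ be the minimizer in (6), and put $G=\lambda k$. By (9),

$$\int G=\lambda\le C\ell/n,\qquad G(0)=o(\ell),\qquad T:=n\lambda\rho=\ell+nm\int\psi(G)\in[\ell,2\ell].$$

We must prove that $nD_n(G)=T+o(\ell)$ a.s.

*Reduction to step functions.* Fix $\delta\in\,]0,1[$, and put $G_\delta=\delta\lfloor G/\delta\rfloor$ and $R=G-G_\delta$. Then $0\le R\le\delta$ and $\|R\|_2^2\le C\delta\ell/n$. The function $R$ is monotone on each of at most $2(1+G(0)/\delta)$ arcs that partition the circle, so $V(R)\le n\|R\|_\infty$ for large $n$. By Theorem 1 a) and (7), for large $n$,

$$P\big(nD_n(R)>C\sqrt\delta\,\ell\big)\le4n^{-2}.\tag{18}$$

Moreover, $G_\delta=\delta\sum_{1\le i\le G(0)/\delta}\mathbb 1_{\{G\ge i\delta\}}$, where the sets are arcs centred at zero with half-lengths $r_i\le C\ell/(\delta n)$.

*Upper bound.* Consider the block $(1+\delta)^{j-1}<n\le N=\lfloor(1+\delta)^j\rfloor$. Let $s$ be the maximum of $\log\log N$ and the values of $G(0)$ in this block, so that $s=o(\log N)$. Put

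$$r_0=e^{-2s}/N,\qquad\mathcal R=\{r_0(1+\delta)^p:p=0,1,\ldots\}.$$

Define $G'$ by replacing the $i$th arc of $G_\delta$ by the closed centred arc whose half-length is the smallest element of $\mathcal R$ not below $r_i+r_0$. Define $G''$ likewise with the largest element strictly below $r_i-r_0$, omitting the arc if there is none. Then

$$G''(u)\le G_\delta(u+t)\le G'(u),\quad\text{for }|t|\le r_0.\tag{19}$$

Summing over the levels, for $\phi=\psi$ or $\phi(y)=y$, we get

$$\int\phi(G')\le(1+\delta)\int\phi(G_\delta)+4r_0\phi(s),\qquad\int(G_\delta-G'')\le\delta\int G_\delta+4r_0s.$$

Consequently, for large $N$,

$$n\int(G'-G'')\le C\delta\ell,\qquad Nm\int\psi(G'')\le Nm\int\psi(G')\le T-\ell+C\delta\ell.\tag{20}$$

For fixed $\delta$, only $O(s)$ elements of $\mathcal R$ can occur as half-lengths. Each $G'$ or $G''$ is determined by a monotone sequence of at most $s/\delta$ of them. Hence the whole block produces at most $2^{O(s)}=N^{o(1)}$ functions. For each such function $g$ and each $\theta'$, Doob's maximal inequality and (5) give

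$$P\Big(\max_{n\le N}|S_n(\theta';g)|>(1+\delta)\log N+Nm\int\psi(g)\Big)\le2N^{-1-\delta}.$$

Sum over these functions and over a grid of $N^{1+o(1)}$ points $\theta'$ with mesh at most $r_0$. The total is $N^{-\delta+o(1)}$, which is summable over the blocks. For $|\theta-\theta'|\le r_0$, (19) gives

$$|S_n(\theta;G_\delta)|\le\max\big(|S_n(\theta';G')|,|S_n(\theta';G'')|\big)+nm\int(G'-G'').$$

By (20) and the Borel–Cantelli lemma, almost surely $nD_n(G_\delta)\le T+C\delta\ell$ for all large $n$.

*Lower bound.* Let $\theta_0$ maximize $f$, and put $\varphi=k(e^G-1)$, so that $m\int\varphi=\rho$. For fixed $t\in\,]0,\pi[$ we have $G(t)\le\lambda/(2t)\to0$. The integral of $\varphi$ outside $[-t,t]$ is thus at most $e^{G(t)}-1=o(\rho)$. It follows that $(\varphi*f)(\theta)=(1+o(1))\rho$ uniformly for $\theta-\theta_0=O(1/\ell)$.

In such a neighbourhood of $\theta_0$, choose $\lceil\ell^2\rceil$ arcs $I$ of length $\ell^{-3}$, separated by gaps of the same length. Since $\|k\|_1=1$ and $\|k\|_2^2\le k(0)=o(n)$, Lemma 3 applies to any sequence of these arcs, with $\beta=1-\delta$, $\alpha=1-\delta/2$ and $\epsilon=\delta$. Together with (18), it shows that for large $n$ each event

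$$E_I=\Big\{\sup_{\theta\in I}S_n(\theta;G_\delta)\ge T-C\sqrt\delta\,\ell\Big\}$$

has probability at least $1/2$.

The event $E_I$ depends only on the observations within $C\ell/(\delta n)$ of $I$, and these enlarged arcs are disjoint for large $n$. Given the numbers of observations in them, the events are independent. As $G_\delta\ge0$, each conditional probability is a nondecreasing function of the corresponding count. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the expectation of a product of nonnegative nonincreasing functions of distinct counts is at most the product of the expectations. Hence the probability that no $E_I$ occurs is at most $2^{-\ell^2}$, which is summable.

Combining both bounds with (18), almost surely $|nD_n(G)-T|\le C\sqrt\delta\,\ell$ for all large $n$. Letting $\delta\to0$ along a sequence completes the proof. ■

## 5 The PR-type estimator

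We return to (2), with $K$ a bounded Borel function satisfying one of the following conditions.

(K1) $K$ is integrable and $\int_{\mathbb R}K>0$.

(K2) $K$ is nonnegative, square integrable and not integrable, and $M(x)=\int_{-x}^xK$ is slowly varying, that is, $M(tx)/M(x)\to1$ as $x\to\infty$ for each $t>0$.

Condition (K1) describes the kernels of Tenreiro (2024). In both cases the relevant quantity is

$$q_n=\frac{nh\,M_n\log(2+M_n)}{\log n}.$$

Under (K1), $q_n\to\infty$ is the same as (3).

**Theorem 4.** *Let $K$ satisfy (K1) or (K2), let $h\to0$, and let $f$ be any continuous density.*

*a) If the PR-type estimator is weakly uniformly consistent at $f$, then $q_n\to\infty$.*

*b) If $K$ has bounded variation and $q_n\to\infty$, the estimator is completely uniformly consistent at $f$. Under (K1), bounded variation may be replaced by*

$$\Omega(\delta):=\int_{\mathbb R}\sup_{|t|\le\delta}|K(u+t)-K(u)|\,du\to0,\quad\delta\to0.\tag{21}$$

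*c) Suppose that $K$ is even, nonincreasing on $[0,\infty[$ and continuous at zero, and let $0<c<\infty$. Under (K2), if $q_n\to c$, then*

$$\|\hat f_n-f\|_\infty\xrightarrow{a.s.}K(0)/c.$$

*Under (K1), if $\int_{\mathbb R}K=1$ and $nh/\log n\to c$, then*

$$\|\hat f_n-f\|_\infty\xrightarrow{a.s.}\inf_{t>0}\frac1t\Big(\frac1c+\|f\|_\infty\int_{\mathbb R}\psi(tK(u))du\Big).$$

Proof: We consider only $n$ large enough that $M_n>0$. Under (K1), condition (14) follows by dominated convergence. Under (K2), it holds because $k_n$ is a density whose mass on $[-t,t]$, for $0<t<\pi$, is $M(t/h)/M(\pi/h)\to1$.

Put $\Lambda=\log(2+M_n)$ and $\kappa=\sup|K|$. The substitution $\lambda=thM_n$ in (6) gives, for any fixed $m>0$,

$$\rho_n(k_n;m)=\inf_{t>0}\frac1t\Big(\frac\Lambda{q_n}+\frac m{M_n}\Psi_n(t)\Big),\qquad\Psi_n(t)=\int_{-\pi/h}^{\pi/h}\psi(t|K(u)|)du.\tag{22}$$

Fix $0<y<\operatorname{ess\,sup}|K|$. Since $K$ is square integrable and $\psi(x)/x^2$ increases on $]0,\infty[$, there are $c_y,C>0$ such that, for large $n$ and all $t>0$,

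$$c_y\psi(ty)\le\Psi_n(t)\le C\psi(t\kappa).\tag{23}$$

Assume (K1). Then $M_n$ and $\Lambda$ have finite positive limits. If $q_n\to\infty$, the choice $t=q_n^{-1/2}$ shows that (22) tends to zero. Along any subsequence on which $q_n$ is bounded, (23) keeps (22) away from zero. In the situation of c), the minimizers stay in a compact subset of $]0,\infty[$ by (23), and $\Psi_n(t)\to\int_{\mathbb R}\psi(tK)$ uniformly on that set. Thus (22), with $m=\|f\|_\infty$, converges to the stated infimum.

Assume (K2), so that $M_n\to\infty$. The choice $t=\Lambda/\kappa$ gives

$$\rho_n(k_n;m)\le\kappa/q_n+O(1/\Lambda).$$

Fix $\epsilon>0$. For $t\le(1+\epsilon)\Lambda/y$, the first term in (22) is at least $y/((1+\epsilon)q_n)$. For larger $t$, since $\psi(x)/x$ increases, the second term is at least

$$\frac{mc_y\,y\,\psi((1+\epsilon)\Lambda)}{(1+\epsilon)\Lambda M_n},$$

which tends to infinity. Hence (22) tends to zero if and only if $q_n\to\infty$. In the situation of c) we have $\operatorname{ess\,sup}|K|=\kappa=K(0)$, and letting $y\uparrow K(0)$ and $\epsilon\downarrow0$ shows that (22) tends to $K(0)/c$.

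In both cases $\Lambda=o(\log(1/h))$, so $hM_n\Lambda\le h^{1/2}$ for large $n$. If $\liminf q_n>0$, it follows that eventually $h\ge n^{-2}$, and then

$$\|k_n\|_\infty/n\le\kappa\Lambda/(q_n\ell)\to0.$$

Thus (4) is equivalent to $q_n\to\infty$. Part a) and the first assertion of b) follow from Theorem 2, and part c) follows from Theorem 3.

Finally, assume (K1), (21) and (3), and apply Lemma 2 with $N=n$. We have $\|\omega\|_\infty=O(1/h)$. Allowing for the truncation at $\pm\pi$,

$$\|\omega\|_1\le M_n^{-1}\Big(\Omega\Big(\frac{2\pi}{nh}\Big)+\frac{4\pi\kappa}{nh}\Big)\to0.$$

By (7), $\rho_n(\omega)\to0$. Hence $D_n(k_n)\to0$ completely, which finishes the proof of b). ■

Part b) contains Theorem 3 of Tenreiro (2024) and proves the conjecture stated there, and part a) shows that no integrable kernel can improve on (3). Condition (21) covers the almost everywhere continuous kernels with an integrable majorant that is nonincreasing in $|u|$, as used for linear data by Devroye and Wagner (1980). The second limit in c) is a circular counterpart of the Erdős–Rényi laws for linear data (Deheuvels and Mason, 1992). The first limit, in contrast, does not depend on $f$.

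For example, let $K(u)=1/(1+|u|)$, so that $M_n=2\log(1+\pi/h)$. For $n^{-2}\le h\le n^{-1/2}$, $q_n$ has the order of $nh\log\log n$. For larger $h$ both quantities tend to infinity, and for smaller $h$ both tend to zero. The estimator is therefore uniformly consistent at a continuous $f$, in any of the three senses, if and only if

$$nh\log\log n\to\infty.$$

In particular $h=1/n$ is admissible. If $nh\log\log n\to c\in\,]0,\infty[$, the uniform error tends almost surely to $1/(2c)$. This kernel is of theoretical interest only, as its bias in general decreases logarithmically.

## 6 Conclusion

Under the polynomial variation bound (15), uniform consistency of a circular kernel estimator at all continuous densities is equivalent to asymptotic unbiasedness together with the exponential integrability condition (4). For the PR-type estimator with a kernel of bounded variation satisfying (K1) or (K2), this gives the exact threshold $nhM_n\log(2+M_n)/\log n\to\infty$, of which the conjectured condition is the integrable case. Without (15) the conditions remain necessary, but by Proposition 1 they are no longer sufficient.
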